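# Threshold strategies for power utility under a saving/borrowing rate spread with partial information

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Investment, rate spread, nonlinear filtering, power utility, likelihood ratio order, threshold strategy.

## Abstract

An investor observes only the stock price and borrows at a higher rate than she earns on savings. Xiong and Yang found her optimal strategy for logarithmic utility. We extend their three-regime formula to every power utility with finite value. For our main result, the volatility is deterministic and the hidden drift is a totally positive Markov process independent of the price noise, such as a one-dimensional diffusion with Lipschitz coefficients. Under moment conditions, we prove that the optimal stock proportion is a function of the nonlinear filter which is nondecreasing in the likelihood ratio order. Hence thresholds separate saving, holding only stock, and borrowing. We also determine the direction in which the interest rates move the effective drift used in the formula.

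## 1 Introduction

In Merton's portfolio problem [17], the drift of the stock is known and there is one interest rate. A higher rate for borrowing was studied under full information by Fleming and Zariphopoulou [6] and Cvitanić and Karatzas [4]. For the mean-variance criterion with known constant coefficients, Guan, Shi and Xu [7] proved that the borrowing, all-in-stock and saving regions are connected and ordered.

For an unobserved drift and a single rate, representations of the optimal strategy are given by Björk, Davis and Landén [2] and, for a constant drift and general utility, by Souganidis and Zariphopoulou [20]. Rieder and Bäuerle [18] and Longo and Mainini [15] used the likelihood ratio order to compare optimal strategies. Their comparisons concern a drift that is constant in time, and rest on closed formulas for the single-rate market.

Xiong and Yang [22, Theorem 3.2] combined the spread with partial information. Their logarithmic investor saves, holds only stock, or borrows according to whether the conditional mean of the drift is low, intermediate or high. For other utilities, the related problem with convex constraints has been treated by duality (Sass [19]) and by numerical bounds (Zhu and Zheng [23]). To our knowledge, the ordering of the three regimes under partial information has not been established beyond the logarithm. The decision then depends on the whole filter, which is generally infinite dimensional, and the single-rate formulas no longer apply.

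We prove the following for the utilities $x^p/p$ with $p<1$, $p\ne0$.

* Whenever the value is finite, the optimal strategy exists, is unique, and has the form found in [22], with an *effective drift* in place of the conditional mean (Theorem 3.2). Correlation and stochastic volatility are allowed. This implicit characterization is of a familiar type (cf. [4], [8]) and does not by itself locate the regimes.
* The main result is Theorem 4.5. It assumes deterministic volatility, an independent totally positive Markov drift, and moment conditions. The effective drift is then a function of the filter, nondecreasing in the likelihood ratio order. It is also monotone in both interest rates and lies between two explicit bounds. For a drift that moves in time, the monotonicity in the filter appears to be new even without a spread.
* Corollaries 4.6 and 4.7 give scalar thresholds in three standard models. They also show that, in the constant-drift and Gaussian models, the borrowing rate strictly affects a saver who may borrow later. This effect is absent for the logarithm.

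Remark 4.8 shows that independence cannot simply be dropped, and that the likelihood ratio order cannot be replaced by the usual stochastic order.

The proof uses a variational formula of Boué–Dupuis type [3], the four functions inequality ([1], [11]), and Topkis's lattice argument [21] (see [5] for its use with controlled diffusions). The likelihood ratio order is a classical tool for partially observed control in discrete time [16].

We now describe the model. On a stochastic basis carrying a Brownian motion $W$, the price satisfies
$$dS_t=\mu_tS_t\,dt+\sigma_tS_t\,dW_t,\qquad 0\le t\le T,\tag{1.1}$$
with $S_0>0$ constant. The drift $\mu$ is progressively measurable with $\mathbb E\int_0^T\mu_t^2dt<\infty$. The volatility $\sigma$ is adapted, continuous and strictly positive. The saving and borrowing rates $r_t\le R_t$ are bounded, measurable and deterministic. Let $(\mathcal G_t)$ be the usual augmentation of the filtration of $S$, and put $Y_t=\int_0^t dS_s/S_s$. Time integrals without limits are taken over the whole investment period.

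Let $\xi_t,\eta_t,\zeta_t$ be the proportions of wealth held in stock, borrowed and saved. Borrowing and saving simultaneously gains nothing, so we take $\eta=(\xi-1)^+$ and $\zeta=(1-\xi)^+$. The net interest per unit of wealth is the concave function
$$g_t(\xi)=r_t(1-\xi)^+-R_t(\xi-1)^+=\min_{\rho\in[r_t,R_t]}\rho(1-\xi).$$

**Definition 1.1.** *The class $\mathcal A$ of admissible strategies consists of the $(\mathcal G_t)$-progressive processes $\xi$ with $\int\xi_t^2dt<\infty$ a.s.*

With initial wealth $1$, the wealth process is given by
$$\log X^\xi_t=\int_0^t\xi_s\,dY_s+\int_0^t\Big(g_s(\xi_s)-\tfrac12\sigma_s^2\xi_s^2\Big)ds.\tag{1.2}$$
Write $u(x)=x^p/p$ and $\kappa=1-p>0$. The problem is
$$V=\sup_{\xi\in\mathcal A}\mathbb E\,u(X_T^\xi).\tag{1.3}$$

Section 2 proves an inequality for the likelihood of the observations. Section 3 characterizes the solution of (1.3), and Section 4 establishes its threshold structure.

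## 2 Filtering setup

Let $U_t$ be the conditional law of $\mu_t$ given $\mathcal G_t$, and let $m_t$ be its mean. The quadratic variation of $Y$ reveals $\sigma$. The innovation theorem [14] gives a $(\mathcal G_t)$-Brownian motion $\bar W$ with
$$dY_t=m_t\,dt+\sigma_t\,d\bar W_t.\tag{2.1}$$
Section 3 uses nothing else from this section.

For laws on $\mathbb R$, the *likelihood ratio order* $\nu\preceq\nu'$ means that
$$\nu(B)\nu'(A)\le\nu(A)\nu'(B)$$
whenever the Borel set $A$ lies entirely to the left of the Borel set $B$.

**Assumption (H).** *The volatility is deterministic. The drift is a càdlàg Markov process on a closed set $E\subset\mathbb R$, which can be started at any time and state, and is independent of $W$. Its kernels are totally positive: $P_{s,t}(z,\cdot)\preceq P_{s,t}(z',\cdot)$ for $z\le z'$.*

Total positivity is trivial for a constant drift. By Karlin and McGregor [10], it holds for birth-and-death chains and for one-dimensional diffusions with Lipschitz coefficients. In particular, it holds for the drift equation of [22] with $b_1=0$.

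Assume (H) for the rest of this section. Let $P_\nu$ be the law of the path $\mu$ when $\mu_0\sim\nu$, and let $P^0$ be the law of $\int_0^\cdot\sigma\,dW$. Put
$$\ell(\mu,Y)=\exp\Big(\int\frac{\mu_t}{\sigma_t^2}dY_t-\frac12\int\frac{\mu_t^2}{\sigma_t^2}dt\Big),\qquad L(Y)=\int\ell(\mu,Y)P_\nu(d\mu).$$
By Girsanov's theorem, the law of $Y$ is $L\cdot P^0$. The conditional law of the path $\mu$ given $\mathcal G_T$ is
$$\Pi(Y,d\mu)=\ell(\mu,Y)P_\nu(d\mu)/L(Y).$$
When $\nu$ has a mean, write $s(Y)=\int\mu_0\,\Pi(Y,d\mu)$.

A *control* is a progressive process $\alpha$ with $\mathbb E\int\alpha_t^2dt<\infty$, defined on any stochastic basis with a Brownian motion $B$. Set
$$Y^\alpha=\int_0^\cdot\alpha\,dt+\int_0^\cdot\sigma\,dB.$$
We use two facts from [14, Chapter 7].

* **(F1)** The law of $Y^\alpha$ is absolutely continuous with respect to $P^0$. Thus identities valid $P^0$-a.s. can be evaluated along $Y^\alpha$.
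* **(F2)** If $\alpha=f(Y^\alpha)$, where $f$ is nonanticipating and $\int f_t^2dt<\infty$ $P^0$-a.s., then this law has density $\exp(\int f\sigma^{-2}dY-\frac12\int f^2\sigma^{-2}dt)$.

For bounded progressive $k$, the definition of $\ell$ and Fubini's theorem give
$$L(Y^{\alpha+k})=L(Y^\alpha)\int\exp\Big(\int\frac{k_t\mu_t}{\sigma_t^2}dt\Big)\Pi(Y^\alpha,d\mu)\quad\text{a.s.}\tag{2.2}$$

Call a quadruple of bounded nonnegative Borel functions on $E$ *ordered* if
$$f_1(z)f_2(z')\le f_3(z\wedge z')f_4(z\vee z')\quad\text{for all }z,z'.$$
This condition is symmetric in $f_1,f_2$ and is preserved by componentwise products. The next lemma is a form of the four functions inequality ([1], [11]). We include a proof because our kernels need not have densities.

**Lemma 2.1.** *If $(f_i)$ is ordered and $\nu\preceq\nu'$, then $\nu(f_1)\nu'(f_2)\le\nu(f_3)\nu'(f_4)$. Consequently $(P_{s,t}f_i)$ is ordered.*

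Proof: The set $\{z<z'\}$ is a countable disjoint union of rectangles $A\times B$ with $A$ to the left of $B$. On this set, therefore,
$$\nu'(dz)\nu(dz')=w(z,z')\,\nu(dz)\nu'(dz'),\qquad 0\le w\le1.$$
For $z<z'$ put
$$a=f_1(z)f_2(z'),\quad b=f_1(z')f_2(z),\quad c=f_3(z)f_4(z'),\quad d=f_3(z')f_4(z).$$
Then $a,b\le c$ and $ab\le cd$. From $(c-a)(c-b)\ge0$ we get $a+b\le c+d$; this is trivial if $c=0$. Together with $a\le c$, it gives $a+wb\le c+wd$. Integrate against $\nu\otimes\nu'$ and add the diagonal, where $f_1f_2\le f_3f_4$. The second assertion follows from (H) and the symmetry in $f_1,f_2$. $\square$

**Theorem 2.2.** *Assume (H), and let $L_i,s_i$ correspond to initial laws $\nu_1\preceq\nu_2$. For controls $\alpha^1,\alpha^2$ with the same Brownian motion,*
$$L_1(Y^{\alpha^1})L_2(Y^{\alpha^2})\le L_1(Y^{\alpha^1\wedge\alpha^2})L_2(Y^{\alpha^1\vee\alpha^2})\quad\text{a.s.}\tag{2.3}$$
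*If $\alpha^1\le\alpha^2$ and both laws have means, then $s_1(Y^{\alpha^1})\le s_2(Y^{\alpha^2})$ a.s.*

Proof: Put $\alpha^3=\alpha^1\wedge\alpha^2$, $\alpha^4=\alpha^1\vee\alpha^2$ and $Y^i=Y^{\alpha^i}$. For bounded nondecreasing $\psi\ge0$, let $L^\psi=\int\psi(\mu_0)\ell\,dP_\nu$. We claim that
$$L_1^\psi(Y^1)L_2(Y^2)\le L_1(Y^3)L_2^\psi(Y^4).\tag{2.4}$$

First replace $\mu$ in $\ell$ by the step process $\mu^n$, equal to $\mu_{t_j}$ on $[t_j,t_{j+1})$, where $t_j=jT/n$. Then $\ell(\mu^n,Y^i)=\prod_jf_{i,j}(\mu_{t_j})$, with
$$f_{i,j}(z)=e^{y_j^iz-v_jz^2/2},\qquad y^i_j=\int_{t_j}^{t_{j+1}}\sigma^{-2}dY^i,\qquad v_j=\int_{t_j}^{t_{j+1}}\sigma^{-2}dt.$$
We have $y_j^3\le\min(y_j^1,y_j^2)$ and $y_j^1+y_j^2=y_j^3+y_j^4$. Hence $(f_{i,j})_{i=1}^4$ is ordered for each $j$. The quadruple $(\psi,1,1,\psi)$ is also ordered. The Markov property and backward induction with Lemma 2.1 prove (2.4) for $\mu^n$.

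Since $\mu^n\to\mu$ in $L^2[0,T]$ pathwise, $\ell(\mu^n,Y)\to\ell(\mu,Y)$ in $P_{\nu_i}\otimes P^0$-probability. All these variables have mean one, so they converge in $L^1$. Along a subsequence, the integrals over $\mu$ converge $P^0$-a.s. By (F1), the inequality (2.4) passes to the limit.

Taking $\psi=1$ gives (2.3). If $\alpha^1\le\alpha^2$, then (2.4) says that $(L_1^\psi/L_1)(Y^1)\le(L_2^\psi/L_2)(Y^2)$. Take $\psi(z)=n+\max(-n,\min(z,n))$, subtract $n$, and let $n\to\infty$. $\square$

## 3 Optimal strategy under partial information and power utility

We do not assume (H) in this section. The maximizer of $\xi\mapsto z\xi-\frac\kappa2\sigma_t^2\xi^2+g_t(\xi)$ is
$$\Xi_t^\kappa(z)=\operatorname{median}\Big\{\frac{z-R_t}{\kappa\sigma_t^2},\ 1,\ \frac{z-r_t}{\kappa\sigma_t^2}\Big\}.$$
Checking the three cases shows that
$$\xi=\Xi^\kappa_t(z)\iff \rho:=z-\kappa\sigma_t^2\xi\in[r_t,R_t]\ \text{ and }\ g_t(\xi)=\rho(1-\xi).\tag{3.1}$$
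We write $\Xi_t$ for this function when $\kappa$ is replaced by $1$. It is the logarithmic rule of [22].

Let $Q\sim P$ on $\mathcal G_T$. By (2.1) and Girsanov's theorem, $dY=\alpha\,dt+\sigma\,dB$ for a $(Q,\mathcal G_t)$-Brownian motion $B$, with $\int\alpha_t^2dt<\infty$ a.s. We call $\alpha$ the *$Q$-drift*.

**Lemma 3.1.** *Let $\hat\xi_t=\Xi_t(\alpha_t)$, where $\alpha$ is the $Q$-drift. Then $\mathbb E^Q[X_T^\xi/X_T^{\hat\xi}]\le1$ for every $\xi\in\mathcal A$.*

Proof: Put $Z=X^\xi/X^{\hat\xi}$ and $\rho=\alpha-\sigma^2\hat\xi$. Itô's formula and (3.1) give
$$dZ/Z=\sigma(\xi-\hat\xi)\,dB+\big(g(\xi)-\rho(1-\xi)\big)dt.$$
The drift is nonpositive, so $Z$ is a positive supermartingale. $\square$

When $\mathbb E(X_T^\xi)^p<\infty$, define
$$dP^\xi=\frac{(X_T^\xi)^p}{\mathbb E(X_T^\xi)^p}\,dP.$$
This change of measure is standard in utility theory (cf. [13]).

**Theorem 3.2.** *Let $p<1$, $p\ne0$, and suppose $V<\infty$, which is automatic for $p<0$. There is an optimal strategy $\xi^*$, unique up to $dt\otimes dP$-null sets. A strategy $\xi$ is optimal if and only if $\mathbb E(X_T^\xi)^p<\infty$ and $\xi=\Xi(\alpha)$, where $\alpha$ is the $P^\xi$-drift.*

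*Let $P^*=P^{\xi^*}$, let $\alpha^*$ be its drift, and set*
$$m_t^*=\alpha_t^*-p\sigma_t^2\xi_t^*,\qquad\theta_t^-=\frac{m_t^*-R_t}{\kappa\sigma_t^2},\qquad\theta_t^+=\frac{m_t^*-r_t}{\kappa\sigma_t^2}.$$
*Then*
$$(\xi_t^*,\eta_t^*,\zeta_t^*)=\begin{cases}(\theta_t^+,\,0,\,1-\theta_t^+),&m_t^*<r_t+\kappa\sigma_t^2,\\ (1,0,0),&r_t+\kappa\sigma_t^2\le m_t^*\le R_t+\kappa\sigma_t^2,\\ (\theta_t^-,\,\theta_t^--1,\,0),&m_t^*>R_t+\kappa\sigma_t^2.\end{cases}\tag{3.2}$$

Proof: *Step 1: averaging.* A convex combination of two wealth processes is dominated by a wealth process. To see this, use the wealth-weighted average of the strategies and the concavity of $g$. From (1.2) we also have
$$X_T^{(\xi+\xi')/2}\ge\big(X_T^\xi X_T^{\xi'}\big)^{1/2}\exp\Big(\frac18\int\sigma^2(\xi-\xi')^2dt\Big).\tag{3.3}$$
Moreover, there is $c_p>0$ such that
$$u\Big(\frac{a+b}2\Big)-\frac{u(a)+u(b)}2\ge c_p\big(a^{p/2}-b^{p/2}\big)^2,\qquad a,b>0.\tag{3.4}$$
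Indeed, by homogeneity we may take $a<b=1$. The left side divided by the square is then continuous and positive, with positive limits as $a\to0$ and $a\to1$.

*Step 2: existence and uniqueness.* Let $(\xi^n)$ be a maximizing sequence, and put $N_n=(X_T^{\xi^n})^{p/2}$. By Step 1, $N_n\to N$ in $L^2$ for some $N$, and $\mathbb EN^2/p=V$.

We claim that $N>0$ a.s. For $p<0$, Lemma 3.1 with $Q=P$ shows that the terminal wealths are bounded in probability, which suffices. For $p>0$, mix $X^{\xi^n}$ with the savings account, whose terminal value is a constant $x_0>0$. Fatou's lemma gives
$$V\ge(1-\varepsilon)^pV+\varepsilon^pu(x_0)P(N=0).$$
Letting $\varepsilon\downarrow0$ forces $P(N=0)=0$.

Put $A_{nk}=\int\sigma^2(\xi^n-\xi^k)^2dt$. By (3.3),
$$0\le\mathbb E\Big[N_nN_k\frac{e^{pA_{nk}/8}-1}{p}\Big]\le V-\frac{\mathbb E[N_nN_k]}p\longrightarrow0.$$
Hence $A_{nk}\to0$ in probability, and $\int(\xi^n-\xi^*)^2dt\to0$ in probability for some $\xi^*\in\mathcal A$. By (1.2) and (2.1), its terminal wealth $X^*_T$ satisfies $(X_T^*)^{p/2}=N$. So $\xi^*$ is optimal. Applying the argument to a sequence alternating between two optimizers proves uniqueness.

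*Step 3: characterization.* If $\xi$ satisfies the stated condition, then concavity and Lemma 3.1 give, for any wealth process $X$,
$$\mathbb Eu(X_T)\le\mathbb Eu(X_T^\xi)+\mathbb E\big[(X_T^\xi)^p(X_T/X_T^\xi-1)\big]\le\mathbb Eu(X_T^\xi).$$

Conversely, by Step 1 the quotient
$$\varepsilon^{-1}\big[u((1-\varepsilon)X_T^*+\varepsilon X_T)-u(X_T^*)\big]$$
has nonpositive mean. It increases as $\varepsilon\downarrow0$. For $\varepsilon\le\frac12$ it is bounded below by the integrable variable $2[u(X_T^*/2)-u(X_T^*)]$. Monotone convergence gives $\mathbb E^*[X_T/X_T^*]\le1$.

Take $\hat\xi=\Xi(\alpha^*)$ and $Z=X_T^{\hat\xi}/X_T^*$. Together with Lemma 3.1, we obtain $\mathbb E^*[Z+Z^{-1}]\le2$, so $Z=1$. By uniqueness, $\xi^*=\Xi(\alpha^*)$.

Finally, $\alpha^*-\sigma^2\xi^*=m^*-\kappa\sigma^2\xi^*$. Thus (3.1) gives $\xi^*=\Xi^\kappa(m^*)$, which is (3.2). $\square$

At $p=0$, the formulas give $P^*=P$ and $m^*=m$, and (3.2) becomes the strategy of [22, Theorem 3.2].

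## 4 Thresholds and the effect of the rate spread

We assume (H) throughout. For $t<T$, *problem $(t,\nu)$* is the investment problem on $[t,T]$ with $\mu_t\sim\nu$. All earlier notation applies to it.

**Definition 4.1.** *A law $\nu$ is regular at $t$ if, in problem $(t,\nu)$, the variable $\sup_s|\mu_s|$ has moments of all orders and $\mathbb E^0L^q<\infty$ for some $q>1/\kappa$.*

The second condition is automatic for $p<0$, with $q=1$. For $q\ge1$, Jensen's inequality gives
$$\mathbb E^0L^q\le\mathbb E\exp\Big(\frac{q(q-1)}2\int\frac{\mu^2}{\sigma^2}dt\Big).$$
In particular, if $E$ is bounded, every law is regular for every $p$.

In Lemmas 4.2–4.4 we start at time $0$ from a regular law.

**Lemma 4.2.** *We have $V<\infty$, $\mathbb E^*\int(\alpha^*_t)^2dt<\infty$ and $\mathbb E^*\sup_t|\mu_t|<\infty$. With $\rho=\alpha^*-\sigma^2\xi^*\in[r,R]$,*
$$\frac{dP^*}{dP}=\mathrm{const}\cdot\Big(\frac LD\Big)^{p/\kappa},\qquad D=\exp\Big(\int\frac{\rho}{\sigma^2}dY-\int\Big(\rho+\frac{\rho^2}{2\sigma^2}\Big)dt\Big).\tag{4.1}$$

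Proof: For any bounded progressive $\rho$, the variable $D$ has $P^0$-moments of all real orders. Let $D_r$ correspond to $\rho=r$. Lemma 3.1, applied to the measure with drift $r$, gives $\mathbb E^0[D_rX_T]\le1$. For $p>0$, Hölder's inequality then gives
$$\mathbb E^0[LX_T^p]\le\big(\mathbb E^0[L^{1/\kappa}D_r^{-p/\kappa}]\big)^\kappa<\infty.$$
So $V<\infty$.

Put $v=pV>0$. By martingale representation, the density of the $P^*$-law of $Y$ with respect to $P^0$ is
$$M=\frac{L\,(X_T^*)^p}v=\exp\Big(\int\frac{\alpha^*}{\sigma^2}dY-\frac12\int\frac{(\alpha^*)^2}{\sigma^2}dt\Big).\tag{4.2}$$
Equations (1.2) and (3.1) give $M/X_T^*=D$. Hence $M=v^{-1/\kappa}L^{1/\kappa}D^{-p/\kappa}$, which proves (4.1).

For small $\delta>0$, both $(1+\delta)/\kappa$ and $(1+\delta)/\kappa-\delta$ lie in $(0,q)$. Hölder's inequality shows that $M\in L^{1+\delta}(P^0)$ and $dP^*/dP=M/L\in L^{1+\delta}(P)$. By localization, the first inclusion gives
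$$\tfrac12\mathbb E^*\int(\alpha^*/\sigma)^2dt\le\mathbb E^0[M\log M]<\infty.$$
The second gives $\mathbb E^*\sup_t|\mu_t|<\infty$. $\square$

We next turn the investment problem into a problem of choosing a drift. Define
$$K_t(z)=\frac{z^2}{2\sigma_t^2}-p\max_\xi\Big\{z\xi-\tfrac12\sigma_t^2\xi^2+g_t(\xi)\Big\},\qquad F(\alpha)=\log L(Y^\alpha)-\int K_t(\alpha_t)\,dt.$$
The derivative $K_t'(z)=z/\sigma_t^2-p\,\Xi_t(z)$ is continuous and piecewise linear, with slopes in $\{\sigma_t^{-2},\kappa\sigma_t^{-2}\}$. Thus $K_t$ is uniformly convex for either sign of $p$. Also $K_t'(\alpha^*_t)=m_t^*/\sigma_t^2$. We regard $\alpha^*$ as a nonanticipating functional of the observed path.

**Lemma 4.3.** *For every control $\alpha$, the variable $F(\alpha)^+$ is integrable and $\mathbb EF(\alpha)\le\log v$. Equality holds if and only if $\alpha=\alpha^*(Y^\alpha)$ a.e. In that case, $Y^\alpha$ has the $P^*$-law of $Y$.*

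Proof: Take logarithms in (4.2), and use (1.2) and $\xi^*=\Xi(\alpha^*)$. This gives, $P^0$-a.s.,
$$\log L=\log v+\int K(\alpha^*)\,dt+\int K'(\alpha^*)(dY-\alpha^*dt).$$
Evaluate this along $Y^\alpha$ by (F1), and write $\bar\alpha=\alpha^*(Y^\alpha)$. Then $F(\alpha)=\log v-\Delta+N_T$, where
$$\Delta=\int\big[K(\alpha)-K(\bar\alpha)-K'(\bar\alpha)(\alpha-\bar\alpha)\big]dt,\qquad N=\int_0^\cdot\sigma K'(\bar\alpha)\,dB.$$
There are constants $c,C>0$ with
$$\Delta\ge c\int(\alpha-\bar\alpha)^2dt,\qquad\langle N\rangle_T\le C\Big(1+\int\alpha^2dt+\Delta\Big).$$
If $\mathbb E\Delta<\infty$, then $N$ is a square integrable martingale and $\mathbb EF(\alpha)=\log v-\mathbb E\Delta$.

If $\mathbb E\Delta=\infty$, take $\lambda=1/(2C)$. Then
$$N_T-\Delta\le\big(N_T-\lambda\langle N\rangle_T\big)+\tfrac12\Big(1+\int\alpha^2dt\Big)-\tfrac12\Delta.$$
The first term has an integrable positive part, because $\mathbb E\exp(2\lambda N_T-2\lambda^2\langle N\rangle_T)\le1$. So $F(\alpha)^+$ is integrable and $\mathbb EF(\alpha)=-\infty$.

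Equality therefore holds exactly when $\Delta=0$. The last assertion follows from (F2) and (4.2). $\square$

For $\nu$ regular at $t$, define
$$\Phi(t,\nu)=\mathbb E^*\mu_t,\quad\text{computed in problem }(t,\nu).$$

**Lemma 4.4.** *For each $t<T$, the filter $U_t$ is a.s. regular at $t$. For a.e. $t$,*
$$m_t^*=\mathbb E^*[\mu_t\mid\mathcal G_t]=\Phi(t,U_t)\quad\text{a.s.}\tag{4.3}$$

Proof: On $(\Omega,(\mathcal G_t),P^*)$, the control $\alpha^*$ attains equality in Lemma 4.3. Let $k$ be bounded and progressive. Jensen's inequality in (2.2) and the Lipschitz continuity of $K'$ give
$$F(\alpha^*+\varepsilon k)\ge F(\alpha^*)+\varepsilon\int\frac{k_t}{\sigma_t^2}\big(\mathbb E[\mu_t\mid\mathcal G_T]-m_t^*\big)dt-C\varepsilon^2.$$
Since $dP^*/dP$ is $\mathcal G_T$-measurable, conditioning on $\mathcal G_T$ is the same under $P$ and $P^*$. Take expectations and let $\varepsilon\to0$ from both sides. We obtain $\mathbb E^*\int k\sigma^{-2}(\mu-m^*)dt=0$, which proves the first equality.

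Now fix $t$. By the Markov property and independence, given $\mathcal G_t$, the process $(\mu_s,Y_s-Y_t)_{s\ge t}$ has the law of problem $(t,U_t)$. Its likelihood is $L/\mathbb E^0[L\mid\mathcal G_t]$. Conditioning the moment bounds shows that $U_t$ is a.s. regular.

Under $P^0$, the past and the future increments of $Y$ are independent. By Fubini's theorem, we may therefore freeze the past in (1.2) and (4.2). For almost every past, the restriction of $\xi^*$ to $[t,T]$ is admissible in problem $(t,U_t)$. Its terminal wealth $X_T^*/X_t^*$ has a finite $p$-th moment. By (4.2), the corresponding weighted measure has drift $\alpha^*$ on $[t,T]$.

Since $\xi^*=\Xi(\alpha^*)$, Theorem 3.2 shows that the restricted strategy is optimal. Bayes' formula now gives
$$\Phi(t,U_t)=\frac{\mathbb E[\mu_t(X_T^*/X_t^*)^p\mid\mathcal G_t]}{\mathbb E[(X_T^*/X_t^*)^p\mid\mathcal G_t]}=\mathbb E^*[\mu_t\mid\mathcal G_t].\qquad\square$$

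If both rates equal a deterministic curve $\rho$, then (4.1) makes $\Phi$ explicit. It equals
$$\Phi^\rho(t,\nu)=\frac{\mathbb E[\mu_tH_\rho]}{\mathbb E[H_\rho]},\qquad H_\rho=\Big(L\,e^{-\int_t^T\rho_s\sigma_s^{-2}dY_s}\Big)^{p/\kappa}.\tag{4.4}$$
We can now prove the main result.

**Theorem 4.5.** *Assume (H), let $p<1$, $p\neq0$, and let the law of $\mu_0$ be regular. The optimal strategy is (3.2) with $m_t^*=\Phi(t,U_t)$. For every $t<T$, the function $\Phi(t,\cdot)$ has the following properties on regular laws.*

*(i) If $\nu\preceq\nu'$, then $\Phi(t,\nu)\le\Phi(t,\nu')$. Hence the optimal stock proportion is nondecreasing in the filter. If borrowing is optimal at $\nu$, it is optimal at $\nu'$. If saving is optimal at $\nu'$, it is optimal at $\nu$.*

*(ii) As a function of the rate curves $(r,R)$, $\Phi(t,\nu)$ is nondecreasing for $p<0$ and nonincreasing for $0<p<1$. In particular, it lies between $\Phi^r(t,\nu)$ and $\Phi^R(t,\nu)$.*

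*(iii) If $\inf E\ge\sup_sr_s$, then $\Phi(t,\nu)$ is nondecreasing in $p$, over the exponents for which $\nu$ is regular.*

Proof: The first assertion is Lemma 4.4. For the others, take $t=0$. Consider two regular problems $i=1,2$ with the same volatility and signal kernels. They have initial laws $\nu_1\preceq\nu_2$, exponents $p_i$, and possibly different rates. Let $\Xi_i,K_i,F_i,v_i,\Phi_i$ be the corresponding objects.

Under $P_i^*$, the process $Y$ is a weak solution of $dY=\alpha_i^*(Y)dt+\sigma\,dB$. The Yamada–Watanabe construction [9, §5.3.D] puts the two solutions $Y^1,Y^2$ on one stochastic basis with the same Brownian motion $B$. It makes them conditionally independent given $B$, and does not require the two equations to coincide. Put $\alpha^i=\alpha_i^*(Y^i)$. By Lemmas 4.2 and 4.3, $\mathbb EF_i(\alpha^i)=\log v_i$.

Suppose that, $dt\otimes dP$-a.e.,
$$p_1\Xi_{1,t}(z)\le p_2\Xi_{2,t}(z)\quad\text{for all }z\text{ between }\alpha_t^1\text{ and }\alpha_t^2.\tag{4.5}$$
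Then $K_1'\ge K_2'$ on this interval, and integration gives
$$K_1(\alpha^1\wedge\alpha^2)+K_2(\alpha^1\vee\alpha^2)\le K_1(\alpha^1)+K_2(\alpha^2).$$
Combining this with (2.3), we get
$$F_1(\alpha^1\wedge\alpha^2)+F_2(\alpha^1\vee\alpha^2)\ge F_1(\alpha^1)+F_2(\alpha^2)\quad\text{a.s.}$$
The right side has mean $\log v_1+\log v_2$. So both controls on the left attain equality in Lemma 4.3. In particular, $Y^{\alpha^1\vee\alpha^2}$ and $Y^{\alpha^2}$ have the same law. Comparing their means at $T$ gives $\mathbb E\int(\alpha^1-\alpha^2)^+dt=0$, that is, $\alpha^1\le\alpha^2$. The second part of Theorem 2.2 now yields
$$\Phi_1=\mathbb E\,s_1(Y^1)\le\mathbb E\,s_2(Y^2)=\Phi_2.\tag{4.6}$$

It remains to check (4.5). In (i) it is an equality.

For (ii), note that $\Xi$ is nonincreasing in each rate. Thus (4.5) holds if the higher rates are assigned to problem 2 when $p<0$, and to problem 1 when $p>0$. The bounds follow by comparing $(r,R)$ with $(r,r)$ and $(R,R)$.

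For (iii), equation (4.3) gives $m^*\ge r$. Hence $\xi^*\ge0$ and $\alpha^*\ge r$ in both problems. Since $\Xi_t(z)\ge0$ for $z\ge r_t$, condition (4.5) holds whenever $p_1\le p_2$. $\square$

For power utility and a nonnegative risk premium, part (iii) extends the monotonicity in [15, Theorem 6] to a moving drift and unequal rates.

**Corollary 4.6.** *In Theorem 4.5, suppose that $\sigma$ is constant and that one of the following holds:*

*(a) $\mu$ is constant in time, with any regular prior, and $I_t=S_t$;*

*(b) $\mu$ is a two-state Markov chain, and $I_t=m_t$;*

*(c) $d\mu=a\mu\,dt+b\,dW'$, where $\mu_0$ is Gaussian and $W'$ is an independent Brownian motion, and $I_t=m_t$.*

*Then there are deterministic thresholds $h_-(t)\le h_+(t)$ in $[-\infty,\infty]$ such that the investor saves when $I_t<h_-(t)$, holds only stock when $h_-(t)<I_t<h_+(t)$, and borrows when $I_t>h_+(t)$.*

*In case (c), suppose also that $a=b=0$ and the rates are constant. Let $\gamma_t>0$ be the variance of $U_t$, and put $e_t=p\gamma_t(T-t)/(\kappa\sigma^2)$. Then, for some $\lambda_\pm(t)\in[0,1]$,*
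$$\begin{aligned}h_-(t)&=r+\kappa\sigma^2-p\gamma_t(T-t)+\lambda_-(t)\,e_t(R-r),\\ h_+(t)&=R+\kappa\sigma^2-p\gamma_t(T-t)-\lambda_+(t)\,e_t(R-r).\end{aligned}\tag{4.7}$$

Proof: In each case, $U_t$ is a deterministic function of $(t,I_t)$ which is $\preceq$-increasing in $I_t$. In (a), it is proportional to $e^{(zY_t-z^2t/2)/\sigma^2}\nu(dz)$, with $Y_t=\log(S_t/S_0)+\sigma^2t/2$. In (b), it is a two-point law. In (c), it is normal with deterministic variance. Apply Theorem 4.5(i) to the regular members of these families.

For (4.7), consider problem $(t,N(m,\gamma_t))$ and put $\tau=T-t$. A Gaussian integral shows that $\mathbb E^0L^q<\infty$ for $0<q<1+\sigma^2/(\gamma_t\tau)$, and that it is infinite above this bound. So regularity means $e_t<1$, whatever the value of $m$.

With a single rate $\rho$, put $\phi=\Phi^\rho$. By (4.3), $\mathbb E^*\alpha_s^*=\phi+p(\phi-\rho)/\kappa$. Take $P^*$-means in
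$$\Big(\frac1{\gamma_t}+\frac\tau{\sigma^2}\Big)\mathbb E[\mu\mid\mathcal G_T]=\frac m{\gamma_t}+\frac{Y_T-Y_t}{\sigma^2}.$$
This gives $\phi=\rho+(m-\rho)/(1-e_t)$. Thus $\Phi^\rho$ crosses a level $c$ at $m=c-e_t(c-\rho)$. Use Theorem 4.5(ii) with $c=r+\kappa\sigma^2$ and $c=R+\kappa\sigma^2$. $\square$

**Corollary 4.7.** *Consider model (a) or (c) with constant rates $r\le R_1<R_2$. Let $\nu$ be regular at $t$ and not a point mass. In (a), assume $\nu((R_1+\kappa\sigma^2,\infty))>0$. In (c), assume $\nu$ is Gaussian. Then raising the borrowing rate from $R_1$ to $R_2$ strictly increases $\Phi(t,\nu)$ if $p<0$, and strictly decreases it if $p>0$.*

Proof: Take $t=0$. We first show that $s(Y)$ is a strictly increasing function of $\int k\,dY$ for some deterministic $k>0$. In (a), take $k=1$.

In (c), $s(Y)=\mathrm{const}+\int k\,dY$ by joint normality. If $\Gamma>0$ is the covariance function of $\mu$, orthogonality gives
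$$\sigma^2k(t)=\Gamma(0,t)-\int\Gamma(t,w)k(w)\,dw.$$
Differentiating, we find
$$k'(t)=ak(t)-b^2\sigma^{-2}\int_t^Te^{a(w-t)}k(w)\,dw.$$
Solving backward from $T$ shows that $k$ is everywhere positive, everywhere negative, or identically zero. The integral equation excludes $k\le0$.

Suppose that the two values of $\Phi$ coincide. Equality in (4.6) then forces $\alpha^1=\alpha^2$, so the two measures $P^*$ coincide. By (4.3), so do the processes $m^*$. Since $\alpha^*=m^*+p\sigma^2\xi^*$ and $p\neq0$, the strategies coincide too. By (3.2), this requires $m_t^*\le R_1+\kappa\sigma^2$ a.e.

As $t\uparrow T$, however, $\mathbb E^*[\mu_t\mid\mathcal G_t]\to m_T$ in $L^1(P^*)$. In both models, $P(m_T>R_1+\kappa\sigma^2)>0$. This contradiction shows that the inequality in Theorem 4.5(ii) is strict. $\square$

**Remark 4.8.** (i) *Effect of the spread.* In Corollary 4.7, an investor who saves under both rates holds the proportion $(\Phi-r)/(\kappa\sigma^2)$. If $p<0$, more expensive credit therefore makes her hold strictly more stock. If $p>0$, it makes her hold less. In (4.7), the all-in-stock band has width at least $R-r$ for $p<0$ and at most $R-r$ for $p>0$. Its width for the logarithm is exactly $R-r$.

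(ii) *The usual stochastic order is not enough.* Take $p<0$, constant coefficients, and a constant drift with prior $\nu_z=\frac12(\delta_{z_0}+\delta_z)$, where $z>z_0$. These priors increase stochastically with $z$. Put $\ell_z=\ell(z,Y)$, and let $D$ correspond to $\rho=R$. Since $1/\kappa<1$, Theorem 4.5(ii) and (4.4) give
$$0<\frac{\Phi(0,\nu_z)-z_0}{z-z_0}\le\frac{\mathbb E^0[\ell_z^{1/\kappa}D^{-p/\kappa}]}{\mathbb E^0[\ell_{z_0}^{1/\kappa}D^{-p/\kappa}]}\le Ce^{-cz^2}$$
for some $c,C>0$. So $\Phi(0,\nu_z)$ exceeds $z_0$ but tends to $z_0$, and it is not nondecreasing in $z$. If $z_0<r+\kappa\sigma^2$, the investor saves for all large $z$, although the prior mean tends to infinity.

(iii) *Some correlation is allowed.* Consider the linear Gaussian model of [22, Remark 2.2], $d\mu=a\mu\,dt+b_1dW+b_2dW'$, with constant $\sigma$. Put $\bar\gamma=\gamma+\sigma b_1$ and $\beta=b_1^2+b_2^2-2a\sigma b_1$. The Kalman–Bucy equations become
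$$dm=am\,dt+\frac{\bar\gamma}\sigma\,d\bar W,\qquad\bar\gamma'=2a\bar\gamma+\beta-\frac{\bar\gamma^2}{\sigma^2}.$$
Suppose $\beta\ge0$ and $\bar\gamma_0\ge0$, as happens when $a\le0\le b_1$. Then $(Y,m)$ has the same law as in model (c) with $b^2=\beta$ and initial variance $\bar\gamma_0$. The threshold conclusion holds whenever that model is regular.

(iv) *Arbitrary correlation is not.* Take $\sigma=1$, $r=R=0$, $0<p<1$ and $d\mu=b\,dW$, with $b<0$ and $\mu_0$ known. Then $U_t=\delta_{\mu_t}$. By Kim and Omberg [12], for horizons below the explosion time,
$$\xi_t^*=\frac{(1+bA(t))\mu_t}{\kappa},\qquad-A'=b^2A^2+\frac p\kappa(1+bA)^2,\qquad A(T)=0.$$
The function $A$ tends to $+\infty$ in finite backward time. For a horizon just below that time, $1+bA(t)<0$ for small $t$, and the optimal proportion decreases with $\mu_t$.

(v) *The integrability exponent.* For $0<p<1$, the derivation of (4.1) uses only $V<\infty$. By Hölder's inequality, it implies $\mathbb E^0L^q<\infty$ for every $0<q<1/\kappa$. The exponent in Definition 4.1 is therefore sharp up to the endpoint, which Theorem 4.5 does not cover.
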